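\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\epsN}{\epsilon_N^\star}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\YN}{\overline{\mathcal Y}_N}
\newcommand{\LP}{\mathsf P}
\newcommand{\LQ}{\mathsf Q}
\newcommand{\dfc}{\operatorname{def}}
\title{Chebyshev-Exact Acceleration under $\ell^p$ Hessian Variation:\\
the Sine--Jacobi Recurrence Is Asymptotically Optimal\\ for $3/2\le p\le2$ and Not for $p\le5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
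\begin{document}
\maketitle

\begin{abstract}
Consider the two-step recurrences, with positive step sizes and nonnegative momentum, that reach the Chebyshev minimax polynomial of $[\mu,L]$ in $N$ steps. We measure their first-order response to Hessian perturbations whose sizes are bounded in $\ell^p$ over the steps. For $p=2$, Pasechnyuk-Vilensky and Tak\'a\v c showed that their sine--Jacobi recurrence is asymptotically within a factor $1.000004$ of the best, and conjectured that the factor is one.

We show that the answer depends on $p$. For $3/2\le p\le2$ the sine--Jacobi recurrence is asymptotically optimal, and the sharp constant is the $L^{p/(p-1)}$ norm of an explicit product of elliptic integrals. This range contains the conjecture. For each $1\le p\le5/4$ it is not optimal: a recurrence of the same class that breaks its reversal symmetry has a strictly smaller asymptotic constant.

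The lower bound reduces the problem to a diffusion coefficient on an interval, where logarithmic majorization uses all eigenvalues at once. The better recurrences change finitely many spectral weights, in a direction that approximates the Korteweg--de Vries flow of the Legendre operator. The proofs use no machine computation.
\end{abstract}

\section{Introduction}

\subsection{The question}

Let $0<\mu<L$ and $\Delta=L-\mu$. A two-step recurrence $\cR$ of length $N\ge2$ propagates the error of a quadratic problem by
\[
 x_{j+1}=x_j-\gamma_jH_jx_j+\beta_j(x_j-x_{j-1}),\qquad
 \gamma_j>0,\quad\beta_j\ge0,\quad\beta_0=0,
\]
where $H_j$ is the Hessian seen at step $j$. It is \emph{terminal-exact} if $H_0=\dots=H_{N-1}=H$ gives
\[
 x_N=\epsN T_N(Z)x_0,\qquad Z=\frac{(L+\mu)I-2H}{\Delta},\qquad
 \epsN=\frac1{T_N((L+\mu)/\Delta)},
\]
with $T_N$ the Chebyshev polynomial. These recurrences form the class $\mathfrak E_N(\mu,L)$.

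Let $\mathsf D_{\cR,H}[B]$ be the derivative of the matrix $x_0\mapsto x_N$ at $(H,\dots,H)$ in the direction $B=(B_0,\dots,B_{N-1})$. For $1\le p\le\infty$ and $1/p+1/q=1$, define the \emph{gain} and its normalization by
\[
 A_{N,p}(\cR)=\sup_{\mu I\preceq H\preceq LI}\ \sup_{B\ne0}
 \frac{\|\mathsf D_{\cR,H}[B]\|_{\HS}}{\|(\|B_j\|_{\HS})_j\|_{\ell^p}},
 \qquad
 \cG_{N,p}(\cR)=\frac{\Delta\,A_{N,p}(\cR)}{2\epsN N^{1+1/q}} .
\]
The supremum includes all dimensions. The case $p=1$ is the worst effect of one faulty step, $p=2$ is an energy budget, and $p=\infty$ is a persistent drift.

Pasechnyuk-Vilensky and Tak\'a\v c introduced the gain for $p=2$ and constructed the sine--Jacobi recurrence $\cR_N^\star$ \cite{I}. It satisfies $\cG_{N,2}(\cR_N^\star)\to\|\phi_*\|_2=\sqrt{c_{\sin}}$, where
\[
 \phi_*(t)=\frac4{\pi^2}\sin(\pi t)\,\mathbf K\bigl(\sin^2\tfrac{\pi t}2\bigr)\mathbf K\bigl(\cos^2\tfrac{\pi t}2\bigr),
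 \qquad \mathbf K(s)=\int_0^{\pi/2}\frac{\dd\varphi}{\sqrt{1-s\sin^2\varphi}},
\]
and norms are taken on $(0,1)$. In \cite{II} they proved, with computer assistance, that asymptotically no member of $\mathfrak E_N$ improves on this by a factor greater than $1.000004$. They conjectured exact asymptotic optimality \cite[Hypothesis~1]{II}.

The definition of $\cR_N^\star$ does not involve $p$: it corresponds to the only admissible Jacobi matrix that is invariant under reversal of the indices. At $p=\infty$ it is optimal, as is the classical Chebyshev iteration \cite[Theorem~4.3]{I}. It is therefore natural to ask whether it is optimal for every $p$. We show that it is not, and locate a change of regime between $p=5/4$ and $p=3/2$.

\subsection{Main results}

For every $p$ one has $\cG_{N,p}(\cR_N^\star)\to\|\phi_*\|_q$ (Lemma~\ref{lem:gain} and Theorem~\ref{thm:deform} with $\tau=0$).

\begin{theorem}[The sharp constant]\label{thm:lower}
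There is an absolute constant $C$ such that, for $3/2\le p\le2$, $0<\mu<L$, $N\ge2$ and every $\cR\in\mathfrak E_N(\mu,L)$,
\[
 \cG_{N,p}(\cR)\ge\|\phi_*\|_q-CN^{-1/2}.
\]
Hence $A_{N,p}(\cR_N^\star)/\inf_{\mathfrak E_N(\mu,L)}A_{N,p}\to1$ for these $p$, uniformly in $\mu$ and $L$.
\end{theorem}

\begin{theorem}[Symmetry breaking]\label{thm:upper}
There is $p_0>5/4$ with the following property. For each $1\le p<p_0$ there are $\delta_p>0$ and $N_p$ such that, for all $0<\mu<L$ and $N\ge N_p$, some $\cR_N\in\mathfrak E_N(\mu,L)$ satisfies
\[
 A_{N,p}(\cR_N)\le(1-\delta_p)\,A_{N,p}(\cR_N^\star).
\]
\end{theorem}

The Jacobi matrix of $\cR_N$ has zero diagonal and differs from the sine--Jacobi matrix in a bounded number of spectral weights, up to normalization. Both theorems also hold for symmetric $B_j$, and with the operator norm in place of the Hilbert--Schmidt norm.

\subsection{Structure of the argument}

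\emph{Step 1: from recurrences to coefficients} (Section~\ref{sec:red}). The gain dominates the $\ell^q$ norm of the diagonal of a Green matrix. We take the density that \cite{II} attaches to this matrix and use the mass of its ground state as a coordinate. The result is a coefficient $a$ on $[0,1]$ whose Neumann eigenvalues are bounded below, up to a small error, by the Legendre eigenvalues $j(j+1)$.

\emph{Step 2: two tangent inequalities} (Section~\ref{sec:tangent}). As functions of $\log a$, the logarithms of the eigenvalue products and of the Green diagonal each lie on one side of their tangents at the Legendre coefficient.

\emph{Step 3: the multipliers} (Section~\ref{sec:mult}). We expand the gradient of the objective in the gradients of the eigenvalues. For $2\le q\le3$ the coefficients have one sign and are monotone. Summation by parts then gives Theorem~\ref{thm:lower}.

\emph{Step 4: changing the weights} (Section~\ref{sec:deform}). A small change of finitely many spectral weights keeps the gain equal to the norm of the Green diagonal, and the limiting diagonal is explicit.

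\emph{Step 5: a descent direction} (Section~\ref{sec:kdv}). The first variation vanishes by symmetry. Along the Korteweg--de Vries direction the second variation has a negative density, but this direction is singular at the endpoints. For $q\ge5$ we can regularize it without changing the sign.

The proofs are in the appendices, in the same order.

\subsection{Related work}

The best previous lower bound for this class is that of \cite{II}, whose Jacobi correspondence and packing theorem we use. That paper also shows that no $C^1$ function of finitely many of its spectral observations is a locally sharp bound \cite[Theorem~6.1]{II}. Our multipliers are nonzero for every excited eigenvalue, so this obstruction does not apply. The positivity of Fourier coefficients that we extend in Step 4 comes from \cite{I}.

For $p=2$, the same authors treat the zeros of other Jacobi polynomials in \cite{Iso}. They observe that the reversal-symmetric matrix is always a critical point, and prove its asymptotic optimality for the second-kind Chebyshev index, whose spectrum differs from ours. In \cite{Grad} they show that methods with longer memory reach the normalized constant $1$ at $p=2$. The recurrences of Theorem~\ref{thm:upper} stay within the two-step class.

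Log-convexity of eigenvalues in the logarithms of the entries goes back to Kingman \cite{Kingman}, and Proposition~\ref{prop:eig} is a standard inequality of this kind. Changing finitely many norming constants is a classical device of inverse spectral theory \cite{PT}. For the Legendre operator it produces the exceptional Legendre polynomials of \cite{GGM}. Approximating the Korteweg--de Vries flow by means of a diagonal Green function at large spectral parameter is an idea of Killip and Vi\c{s}an \cite{KV}.

\section{From recurrences to a variational problem on an interval}\label{sec:red}

Proofs for this section are in Appendix~\ref{app:red}. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Jacobi matrices and the gain}

Let $\YN$ be the set of real symmetric tridiagonal $N\times N$ matrices with nonnegative off-diagonal entries and characteristic polynomial $2^{1-N}T_N$. For $J\in\YN$, let $P_j$ and $\widehat P_j$ be the characteristic polynomials of the principal blocks on $\{1,\dots,j\}$ and $\{j+2,\dots,N\}$. Put $d_i=[(I-J)^{-1}]_{ii}$, and $D_J(t)=d_i/N$ for $(i-1)/N\le t<i/N$.

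By \cite[Theorems~2.1, 2.2 and Lemma~2]{II}, there is a bijection $J\mapsto\cR_J$ from $\YN$ onto $\mathfrak E_N(\mu,L)$, and
\begin{equation}\label{eq:kernel}
 \mathsf D_{\cR_J,H}[B]=-\frac{2\epsN}{\Delta P_N(1)}\sum_{j<N}\widehat P_j(Z)B_jP_j(Z),
 \qquad d_{j+1}=\frac{\widehat P_j(1)P_j(1)}{P_N(1)} .
\end{equation}
Call $J$ \emph{endpoint-dominated} if $|P_j|\le P_j(1)$ and $|\widehat P_j|\le\widehat P_j(1)$ on $[-1,1]$ for all $j<N$.

\begin{lemma}\label{lem:gain}
For $1\le p\le\infty$ and $J\in\YN$, we have $\cG_{N,p}(\cR_J)\ge\|D_J\|_q$. Equality holds if $J$ is endpoint-dominated. The same is true for symmetric perturbations and for the operator norm.
\end{lemma}

With $h=\pi/N$ and $\theta_i=(i-\frac12)h$, the sine--Jacobi matrix $J_N^\star\in\YN$ has zero diagonal and off-diagonal entries $\sin(ih)/(2\sqrt{\sin\theta_i\sin\theta_{i+1}})$. Its recurrence is $\cR_N^\star$.

\subsection{The Legendre reference}

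Let $\LP_\nu,\LQ_\nu$ be the Legendre functions. On $(0,\pi)$ put
\begin{gather*}
 V=-\frac1{4\sin^2\theta},\qquad \omega_j=(j+\tfrac12)^2,\qquad
 \upsilon_j=\sqrt{(j+\tfrac12)\sin\theta}\;\LP_j(\cos\theta),\\
 l=\sqrt{\tfrac\pi2\sin\theta}\;\LP_{-1/2}(\cos\theta),\qquad r(\theta)=l(\pi-\theta),\qquad g=lr .
\end{gather*}
The $\upsilon_j$ form an orthonormal basis with $-\upsilon_j''+V\upsilon_j=\omega_j\upsilon_j$. The functions $l,r$ solve $y''=Vy$ with $l'r-lr'=1$, and $l(\min)r(\max)$ is the Green kernel \cite[Lemma~5]{II}. Bernstein's inequality gives $\upsilon_j^2\le2/\pi$.

Since $\LP_{-1/2}(\cos\theta)=\frac2\pi\mathbf K(\sin^2\frac\theta2)$, we have $g(\pi t)=\frac\pi2\phi_*(t)$. Moreover, $g\asymp\sin\theta\log(2/\sin\theta)$ and $|g'|\le C\log(2/\sin\theta)$. From $(g'/g)'=2V-(l'/l)^2-(r'/r)^2\le2V$ and $g'(\frac\pi2)=0$ we get
\begin{equation}\label{eq:gshape}
 g'\ge\tfrac12g\cot\theta\quad(0<\theta\le\tfrac\pi2),\qquad g''(\tfrac\pi2)\le-\tfrac12g(\tfrac\pi2).
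\end{equation}

\subsection{Diffusion coefficients}

A \emph{coefficient} is a measurable function $a$ on $[0,1]$ that lies between two positive constants. Let $\nu_1(a)\le\nu_2(a)\le\cdots$ be the nonzero Neumann eigenvalues of $-\partial_za\partial_z$. Put
\[
 \Gamma_a(z)=\sup_{F\text{ Lipschitz}}\frac{F(z)^2}{\int aF'^2+\frac14\int F^2},\qquad
 \cI_q(a)=\int_0^1a^{(q-1)/2}\,\Gamma_a^q\dd z .
\]
Call $a$ \emph{admissible} if $\nu_1(a)\ge2$ and $\sum_j1/\nu_j(a)\le1$. Its \emph{defect} is
\[
 \dfc(a)=\sum_{j\ge1}\Bigl(\frac1{\nu_j(a)}-\frac1{j(j+1)}\Bigr)_+ .
\]

The reference is the degenerate coefficient $a_*=z(1-z)$, with eigenvalues $j(j+1)$. We identify $z$ with $\sin^2(\theta/2)$, so that $\dd z=\sqrt{a_*}\dd\theta=\upsilon_0^2\dd\theta$. The Green diagonal of $-\partial_za_*\partial_z+\frac14$ is $\Gamma_*=g/\upsilon_0^2$, and the reference value is
\[
 \cI_q^*=\int_0^1a_*^{(q-1)/2}\Gamma_*^q\dd z=\int_0^\pi g^q\dd\theta=\pi(\pi/2)^q\|\phi_*\|_q^q .
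\]

\begin{theorem}[Reduction]\label{thm:red}
There are absolute constants $C,N_0$ such that, for $N\ge N_0$ and $J\in\YN$, some admissible coefficient $a$ satisfies $\dfc(a)\le CN^{-1/2}$ and
\[
 \cI_q(a)\le(1+CN^{-1/2})\,\pi(\pi/2)^q\|D_J\|_q^q\qquad(2\le q\le3).
\]
\end{theorem}

\section{A lower bound from the whole spectrum}

Proofs for this section are in Appendices~\ref{app:tangent} and~\ref{app:mult}.

\subsection{Two tangent inequalities}\label{sec:tangent}

For a coefficient $a$ put $R=a_*/a$. Write $\nabla y=\upsilon_0(y/\upsilon_0)'$, with the derivative taken in $\theta$. The functions $e_j=\nabla\upsilon_j/\sqrt{j(j+1)}$, $j\ge1$, are orthonormal in $L^2(0,\pi)$.

\begin{proposition}[Eigenvalues]\label{prop:eig}
Every coefficient satisfies $\int_0^1R\dd z=\sum_j1/\nu_j(a)$ and
\[
 \sum_{j=1}^n\int_0^\pi e_j^2\log R\dd\theta\le\sum_{j=1}^n\log\frac{j(j+1)}{\nu_j(a)}\qquad(n\ge1).
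\]
\end{proposition}

The second inequality is a tangent bound for the Green diagonal, and its proof uses admissibility.

\begin{proposition}[Green diagonal]\label{prop:green}
For admissible $a$ and $0<\theta_0<\pi$,
\[
 \log\frac{\Gamma_a}{\Gamma_*}(\theta_0)\ge
 \frac{r(\theta_0)}{l(\theta_0)}\int_0^{\theta_0}(\nabla l)^2\log R\dd\theta
 +\frac{l(\theta_0)}{r(\theta_0)}\int_{\theta_0}^\pi(\nabla r)^2\log R\dd\theta .
\]
\end{proposition}

\subsection{The multipliers}\label{sec:mult}

The transpose of the kernel in Proposition~\ref{prop:green} defines the operator
\[
 (\cT w)(\theta)=(\nabla l)^2\int_\theta^\pi w\,\frac rl+(\nabla r)^2\int_0^\theta w\,\frac lr .
\]
The gradient of $\cI_q$ with respect to $\log R$ at $a_*$ is then $q\cT g^q-\frac{q-1}2g^q$.

\begin{proposition}[Monotone multipliers]\label{prop:mult}
For $2\le q\le3$ there are numbers $c_1>c_2>\dots>0$, with $c_j\le Cj^{-2}$ uniformly in $q$, such that
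\[
 q\,\cT g^q-\frac{q-1}2\,g^q=-\sum_{j\ge1}c_je_j^2\qquad\text{uniformly on }(0,\pi).
\]
\end{proposition}

\begin{theorem}[Extremality of the Legendre coefficient]\label{thm:cont}
For $2\le q\le3$, every admissible coefficient satisfies $\cI_q(a)\ge\cI_q^*\,e^{-C\dfc(a)}$, with an absolute constant $C$. In particular, $\cI_q(a)\ge\cI_q^*$ whenever $\nu_j(a)\ge j(j+1)$ for all $j$.
\end{theorem}

\section{A recurrence below the sine gain}

Proofs for this section are in Appendices~\ref{app:deform} and~\ref{app:kdv}.

\subsection{Changing finitely many weights}\label{sec:deform}

A Jacobi matrix with positive off-diagonal entries is determined by its eigenvalues and its spectral weights, the squared first components of its unit eigenvectors. Fix $\eta=(\eta_0,\dots,\eta_K)\in\mathbb R^{K+1}$ and $N>2K+2$. For $0\le k\le K$, multiply the weights of $J_N^\star$ at the two eigenvalues $\pm\cos((k+\frac12)h)$ by $e^{\tau\eta_k}$, and renormalize. Call the resulting matrix $J_N^\tau\in\YN$.

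Let $\upsilon=(\upsilon_0,\dots,\upsilon_K)^T$ and $F(\theta)=\int_0^\theta\upsilon\upsilon^T$. Let $E$ and $\Omega$ be the diagonal matrices with entries $\eta_k$ and $\omega_k$. Put
\[
 \mathsf C=e^{\tau E}-I,\qquad M=\mathsf C(I+F\mathsf C)^{-1},\qquad
 X=\upsilon^TM\Omega^{-1}\upsilon,\qquad Y=\upsilon^TM\Omega^{-1}\upsilon' .
\]

\begin{theorem}[Deformed matrices]\label{thm:deform}
There is $\tau_0>0$, depending only on $\eta$, such that the following hold for $|\tau|\le\tau_0$. Each $J_N^\tau$ has zero diagonal and is endpoint-dominated. As $N\to\infty$, $D_{J_N^\tau}(t)\to\frac2\pi\tilde g_\tau(\pi t)$ uniformly, where
\begin{equation}\label{eq:gtau}
 \tilde g_\tau=g\Bigl(1+Y-\frac{l'}lX\Bigr)\Bigl(1+Y-\frac{r'}rX\Bigr).
\end{equation}
\end{theorem}

\subsection{The Korteweg--de Vries direction}\label{sec:kdv}

Put
\begin{equation}\label{eq:rhoB}
 \rho=\sum_k\frac{\eta_k\upsilon_k^2}{\omega_k},\qquad
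 \mathsf B=\rho\rho'+\sum_k\frac{\eta_k^2\upsilon_k^2}{\omega_k}
 -2\sum_{j,k}\frac{\eta_j\eta_k}{\omega_k}F_{jk}\upsilon_j\upsilon_k ,
\end{equation}
\[
 \cQ_q(\eta)=\int_0^\pi g^{q-1}(g\rho'^2-g'\mathsf B)\dd\theta\quad(q<\infty),\qquad
 \cQ_\infty(\eta)=\Bigl(g\mathsf B'-\frac{g^2\rho''^2}{g''}\Bigr)\Big|_{\theta=\pi/2}.
\]

\begin{proposition}[Second variation]\label{prop:second}
For $1<q<\infty$, as $\tau\to0$,
\[
 \int_0^\pi\tilde g_\tau^q=\int_0^\pi g^q+\frac{q(q+1)}2\cQ_q(\eta)\tau^2+O(\tau^3),\qquad
 \max\tilde g_\tau=\max g+\frac12\cQ_\infty(\eta)\tau^2+O(\tau^3).
\]
\end{proposition}

\begin{theorem}[A negative direction]\label{thm:neg}
For each $5\le q\le\infty$ there is a finite vector $\eta$ with $\cQ_q(\eta)<0$.
\end{theorem}

The idea is as follows. The formal choice $\rho=V$ moves the potential along the Korteweg--de Vries flow, and gives $\mathsf B=\frac12V'''-2VV'$. The integrand of $\cQ_q$ is then negative for $\theta\ne\pi/2$, and of size $\theta^{q-6}\log^q(1/\theta)$ near zero. The proof approximates this choice by $\eta_k=-s/(\omega_k+s)$ with $s$ large. The resulting boundary layers are negligible when $q\ge5$.

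\section{Discussion}

For $p=2$, Theorem~\ref{thm:lower} closes the gap left in \cite{II}. Its proof, with Theorem~\ref{thm:deform}, gives $N^{-3}\min_{\YN}\sum_id_i^2\to c_{\sin}$, which is Hypothesis~1 of that paper. Theorem~\ref{thm:upper} shows that this optimality is not a consequence of reversal symmetry alone.

The improvement for small $p$ is limited. Since $\|D_J\|_1=1$ \cite[Lemma~1]{II}, H\"older's inequality and the bound for $q=3$ give
\[
 \liminf_{N\to\infty}\ \inf_{\mathfrak E_N(\mu,L)}\cG_{N,p}\ge\|\phi_*\|_3^{3/(2p)}>1\qquad(1\le p\le3/2).
\]
We do not determine the optimal constant for $p<3/2$, and we give no numerical value for $\delta_p$ or $p_0$. Optimality of the sine--Jacobi recurrence remains open for $p_0\le p<3/2$ and for $2<p<\infty$.

\appendix

\section{The gain and the reduction}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
In dimension one with $H=\mu$, \eqref{eq:kernel} reads $\mathsf D[B]=-2\epsN\Delta^{-1}\sum_jd_{j+1}B_j$. Duality of $\ell^p$ and $\ell^q$ gives the lower bound. If $J$ is endpoint-dominated, then $\|\widehat P_j(Z)B_jP_j(Z)\|\le\widehat P_j(1)P_j(1)\|B_j\|$ in either matrix norm. H\"older's inequality gives the upper bound.
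\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
We use the following results of \cite[Theorems~2.3, 2.4, 3.1 and Lemma~4]{II}. There are intervals $I_i\subset\mathbb R$, with disjoint interiors and lengths $1/d_i$, such that $m=\sum_i(d_i/N)^2\mathbf 1_{I_i}$ has two properties. First, the min--max values $\lambda_0>\lambda_1\ge\cdots$ of $2\int mf^2/\int(f'^2+f^2)$ on $H^1(\mathbb R)$ satisfy
\begin{equation}\label{eq:pack}
 \sum_{j\ge0}|\lambda_j-\Lambda_j|\le CN^{-1/2},\qquad\Lambda_j=\frac2{\pi^2\omega_j}.
\end{equation}
Second, there is a positive $v\in H^1\cap C^1$ such that, for all $f\in H^1$,
\begin{equation}\label{eq:ground}
 \int(f'^2+f^2)=\frac2{\lambda_0}\int mf^2+\int v^2\bigl((f/v)'\bigr)^2 .
\end{equation}
Note that $\int m^{(q+1)/2}=\|D_J\|_q^q$.

\emph{The coefficient.} Normalize $\int mv^2=1$ and put $z(x)=\int_{-\infty}^xmv^2$. On the support of $m$ define $a_0(z(x))=m(x)v(x)^4/\pi^2$. This determines a coefficient almost everywhere. For Lipschitz $F$ and $f=v\,F(z)$, \eqref{eq:ground} gives
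\begin{equation}\label{eq:doob}
 \int mf^2=\int_0^1F^2,\qquad
 \int(f'^2+f^2)=\pi^2\int_0^1a_0F'^2+\frac2{\lambda_0}\int_0^1F^2 .
\end{equation}

\emph{The spectrum.} Testing with the first $j+1$ Neumann eigenfunctions of $a_0$ gives
\[
 \frac1{\nu_j(a_0)}\le\frac{\pi^2}2\,\frac{\lambda_0\lambda_j}{\lambda_0-\lambda_j}.
\]
At $(\Lambda_0,\Lambda_j)$ the right side equals $1/(j(j+1))$. For large $N$ it differs from this value by at most $C(|\lambda_j-\Lambda_j|+\Lambda_j^2|\lambda_0-\Lambda_0|)$. So \eqref{eq:pack} gives $\dfc(a_0)\le CN^{-1/2}$. Choose $\varepsilon\le CN^{-1/2}$ such that $\varepsilon\ge2\dfc(a_0)$ and $2/\lambda_0\le(1+\varepsilon)\pi^2/4$. Then $a=(1+\varepsilon)a_0$ is admissible and $\dfc(a)\le\dfc(a_0)$.

\emph{The objective.} The inequality $2f(x)^2\le\int(f'^2+f^2)$ and \eqref{eq:doob} give $\Gamma_a(z(x))\le(1+\varepsilon)\pi^2/(2v(x)^2)$. Hence $\sqrt a\,\Gamma_a\le(1+\varepsilon)^{3/2}\frac\pi2\sqrt m$. Also $a^{-1/2}\dd z\le\pi\sqrt m\dd x$. Therefore
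\[
 \cI_q(a)=\int_0^1(\sqrt a\,\Gamma_a)^qa^{-1/2}\dd z\le(1+\varepsilon)^{3q/2}\pi(\pi/2)^q\int m^{(q+1)/2}.\qedhere
\]
\end{proof}

\section{The tangent inequalities}\label{app:tangent}

In this appendix, norms, primes and unmarked integrals refer to $z\in(0,1)$.

\begin{proof}[Proof of Proposition~\ref{prop:eig}]
For $k\in L^2$ let $y$ be the mean-zero primitive of $k/\sqrt a$. Then $\|y\|^2=\langle k,\mathsf Tk\rangle$, where $\mathsf T$ has kernel $(\min(z,z')-zz')/\sqrt{a(z)a(z')}$. So $\mathsf T$ has eigenvalues $1/\nu_j(a)$, and its trace is $\int R$.

Let $\mathsf p_j=\upsilon_j/\upsilon_0$ be the orthonormal Legendre polynomials in $z$, and put $\mathsf e_j=\sqrt{a_*}\,\mathsf p_j'/\sqrt{j(j+1)}$. These are orthonormal, with $\mathsf e_j^2\dd z=e_j^2\dd\theta$. Integration by parts gives $\langle y,\mathsf p_j\rangle=\langle k,\sqrt R\,\mathsf e_j\rangle/\sqrt{j(j+1)}$. By Bessel's inequality,
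\[
 \mathsf T\succeq\sum_{j\le n}\frac{(\sqrt R\,\mathsf e_j)\otimes(\sqrt R\,\mathsf e_j)}{j(j+1)},
 \qquad\text{so}\qquad
 \prod_{j\le n}\frac{j(j+1)}{\nu_j(a)}\ge\det\Bigl(\int R\,\mathsf e_i\mathsf e_j\Bigr)_{i,j\le n}.
\]
Diagonalize the last matrix by an orthogonal change of $\mathsf e_1,\dots,\mathsf e_n$. This leaves $\sum_j\mathsf e_j^2$ unchanged. Jensen's inequality, applied to each diagonal entry, finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:green}]
Let $z_0$ correspond to $\theta_0$. The reference Green function with pole $z_0$ is
\[
 f=\frac{l(\min(\theta,\theta_0))\,r(\max(\theta,\theta_0))}{\upsilon_0(\theta)\upsilon_0(\theta_0)} .
\]
It is positive and Lipschitz in $z$, and
\begin{equation}\label{eq:weak}
 \int a_*f'F'+\tfrac14\int fF=F(z_0)\qquad(F\text{ Lipschitz}).
\end{equation}
Put $\mathsf u=a_*f'^2$ and $S=\frac14\int f^2$. Taking $F=f$ gives $\Gamma_*(z_0)=S+\int\mathsf u$. Taking $F=1$ gives $\int f=4$, so $S\ge4$. On each side of $z_0$, the flux $a_*f'$ has derivative $f/4$ and vanishes at the endpoint. Thus $|a_*f'|\le1$, that is, $a_*\mathsf u\le1$. In this notation the claim is
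\[
 \Gamma_a(z_0)\ge\varrho\,\Gamma_*(z_0),\qquad
 \varrho=\exp\Bigl(\frac1{\Gamma_*(z_0)}\int\mathsf u\log R\Bigr).
\]

\emph{A test function.} Choose $F$ with $F'=Rf'$ and $\int F=\int f$. By \eqref{eq:weak},
\[
 \Gamma_a(z_0)\ge2F(z_0)-\int aF'^2-\tfrac14\int F^2=S+\int R\mathsf u-\tfrac14\|F-f\|^2 .
\]
Let $\mathsf b(x,y)=x-y-y\log(x/y)$ for $x,y>0$. Then $\mathsf b(x,y)\ge(x-y)^2/(2\max(x,y))$, and $\mathsf b(x,y)$ increases as $y$ moves away from $x$. By the definition of $\varrho$,
\[
 S+\int R\mathsf u-\varrho\,\Gamma_*(z_0)=S\,\mathsf b(1,\varrho)+\int\mathsf b(R,\varrho)\,\mathsf u=:\mathsf g .
\]
It remains to prove $\|F-f\|^2\le4\mathsf g$.

\emph{Three Poincar\'e inequalities.} Every mean-zero Lipschitz function $y$ satisfies
\[
 \|y\|^2\le\tfrac12\int ay'^2,\qquad\|y\|^2\le\tfrac12\int a_*y'^2,\qquad\|y\|^2\le4\int a_*^2y'^2 .
\]
The first is $\nu_1(a)\ge2$, and the second is the Legendre gap. For the third, let $\mathsf y=\int_0^zy$. Then $\|y\|^2=-\int\mathsf yy'\le\|\mathsf y/a_*\|\,\|a_*y'\|$. Hardy's inequality $\|\mathsf y/a_*\|\le2\|y\|$ holds because $\sqrt{a_*}$ is a positive solution of $w''=-w/(4a_*^2)$.

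Let $W(z)$ be the median of $1$, $R(z)$ and $\varrho$. Write $F-f=y_1+y_2+y_3$, with mean-zero terms and
\[
 y_1'=(R-W)_+f',\qquad y_2'=-(W-R)_+f',\qquad y_3'=(W-1)f' .
\]
Where $R\ne W$, the value $W$ lies between $R$ and $\varrho$. Where $R<W$, also $W\le1$. The first two Poincar\'e inequalities therefore give
\[
 \|y_1\|^2+\|y_2\|^2\le\int_{R>W}\frac{(R-W)^2}{2R}\mathsf u+\int_{R<W}\frac{(R-W)^2}2\mathsf u
 \le\int\mathsf b(R,\varrho)\,\mathsf u .
\]
The third gives $\|y_3\|^2\le4\int(W-1)^2$. If $\varrho\le1$, then $(W-1)^2\le(1-\varrho)^2\le2\mathsf b(1,\varrho)$. If $\varrho>1$, then $0\le W-1\le\min\{\varrho-1,(1-1/\varrho)R\}$. Admissibility gives $\int R\le1$, so $\int(W-1)^2\le(\varrho-1)^2/\varrho\le2\mathsf b(1,\varrho)$. In both cases $\|y_3\|^2\le2S\,\mathsf b(1,\varrho)$. Finally,
\[
 \|F-f\|^2\le4\|y_1\|^2+4\|y_2\|^2+2\|y_3\|^2\le4\mathsf g .\qedhere
\]
\end{proof}

\section{The multipliers and the lower bound}\label{app:mult}

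We first expand $g^q$ in the functions $\upsilon_j^2$, by continuing it to the boundary of a strip. We then prove monotonicity of the coefficients and convert the expansion into Proposition~\ref{prop:mult}. Throughout, $2\le q\le3$.

\subsection{Boundary values}

Put $\mathsf c=2/\pi$ and, for $\xi>0$,
\[
 u=\sinh\xi\;\LP_{-1/2}(\cosh\xi)^2,\qquad
 T=\mathsf c\,\frac{\LQ_{-1/2}(\cosh\xi)}{\LP_{-1/2}(\cosh\xi)},\qquad
 \Phi=u(1+iT),\qquad\alpha=\arctan T .
\]
Put also $\bar u=2(\xi+\log4)^2/\pi^2$. The Wronskian of the Legendre functions gives $T'=-\mathsf c/u$, so
\begin{equation}\label{eq:h}
 \mathsf h:=-\frac1q(\operatorname{Re}\Phi^q)'
 =u'|\Phi|^{q-1}\Bigl[\Bigl(T-\frac{\mathsf c}{u'}\Bigr)\sin((q-1)\alpha)-\cos((q-1)\alpha)\Bigr].
\end{equation}

\begin{lemma}\label{lem:bounds}
For $\xi>0$,
\begin{gather*}
 \xi\le u\le\bar u,\qquad 1\le u'\le\sqrt{1+8\bar u/\pi^2},\qquad u'T\ge2\mathsf c,\qquad
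 T^2\ge2/\bar u,\qquad T\ge\mathsf c\log(8/\xi),\\
 |\Phi|\le\bar u+1,\qquad|\mathsf h|\le u'(\bar u+1)(\bar u+2).
\end{gather*}
\end{lemma}

\begin{proof}
We have
\[
 \LP_{-1/2}(\cosh\xi)=\mathsf ce^{-\xi/2}\mathbf K(1-e^{-2\xi})\le1,\qquad
 \LQ_{-1/2}(\cosh\xi)=2e^{-\xi/2}\mathbf K(e^{-2\xi}).
\]
The functions $\sqrt u$ and $\sqrt u\,T$ are positive solutions of $y''=-y/(4\sinh^2\xi)$, hence concave and increasing. Their asymptotes at infinity are $\sqrt{\bar u}$ and $\sqrt2$. So $u\le\bar u$ and $uT^2\le2$, and $(uT^2)'\ge0$ gives $u'T\ge2\mathsf c$. Also $T=\mathsf c\int_\xi^\infty1/u\ge\sqrt{2/\bar u}$.

The function $(u'^2-1)/u$ has derivative $u'(u^{-2}-\sinh^{-2}\xi)\ge0$. Its limits at $0$ and $\infty$ are $0$ and $8/\pi^2$. This gives the bounds on $u'$, and then $u\ge\xi$. Consequently $T-\mathsf c\log(8/\xi)$ is nondecreasing, and it tends to zero at $\xi=0$.

Finally, $u(1+T^2)\le\bar u+2$ and $|\Phi'|\le u'\sqrt{1+T^2}$ give the last two bounds.
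\end{proof}

Let $\chi_j=\sinh\xi\;\LQ_j(\cosh\xi)^2$ and $\zeta=e^{-2\xi}$. We use the classical integral
\begin{equation}\label{eq:Qint}
 \LQ_j(\cosh\xi)=\int_0^{e^{-\xi}}\frac{x^j\dd x}{\sqrt{1-2x\cosh\xi+x^2}}
 =e^{-(j+1)\xi}\int_0^1\frac{x^j\dd x}{\sqrt{(1-x)(1-\zeta x)}} .
\end{equation}
Let $\mathrm B_j=\int_0^1x^j(1-x)^{-1/2}\dd x=O((j+1)^{-1/2})$. The corresponding beta distribution has mean at least $4/5$ for $j\ge1$. Jensen's inequality gives the lower bound in
\begin{equation}\label{eq:chi}
 \frac{1-\zeta}{1-0.8\zeta}\le\frac{\chi_j}{\frac12\mathrm B_j^2e^{-(2j+1)\xi}}\le1\qquad(j\ge1).
\end{equation}
The upper bound follows from $1-\zeta x\ge1-\zeta$ and also holds for $j=0$. With Lemma~\ref{lem:bounds} it gives $\int|\mathsf h|\chi_j\le C(j+1)^{-2}$.

\begin{lemma}[Expansion]\label{lem:expansion}
With $b_j=\frac{4q}\pi(\frac\pi2)^q\int_0^\infty\mathsf h\chi_j\dd\xi$, one has $g^q=-\sum_{j\ge0}b_j\upsilon_j^2$ uniformly.
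\end{lemma}

\begin{proof}
The function $\phi=\mathsf cg=\sin\theta\,\LP_{-1/2}(\cos\theta)\LP_{-1/2}(-\cos\theta)$ is analytic in the strip $0<\operatorname{Re}\theta<\pi$. It has no zeros there, because $\operatorname{Re}\mathbf K>0$ off $[1,\infty)$. It is continuous up to the boundary, vanishes at $0$, and grows polynomially.

The connection formula $\LP_{-1/2}(-x+i0)=-i\LP_{-1/2}(x)+\mathsf c\LQ_{-1/2}(x)$, for $x>1$, gives $\phi(i\xi)=\Phi(\xi)$. The continuous argument of $\phi$ at $i\xi$ is $\alpha$, since both tend to $\pi/2$ as $\xi\downarrow0$. The other boundary values follow by reflection.

Seen from a real point $\theta$, the part $|\operatorname{Im}\theta|>\xi$ of the boundary has harmonic measure $\mathsf c\arctan(\sin\theta/\sinh\xi)$. Poisson's formula for $\operatorname{Re}\phi^q$, integrated by parts, gives
\[
 \phi(\theta)^q=-\mathsf cq\int_0^\infty\mathsf h(\xi)\arctan\frac{\sin\theta}{\sinh\xi}\dd\xi .
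\]
Now put $\sigma=\sin\theta$ and $\varsigma=\sinh\xi$. The product formulas (see \cite{Durand} for the second) are
\[
 \LP_j(\cos\theta)^2=\frac1\pi\int_0^\pi\LP_j\bigl(1-2\sigma^2\sin^2\tfrac\varphi2\bigr)\dd\varphi,\qquad
 \LQ_j(\cosh\xi)^2=\int_0^\infty\LQ_j\bigl(1+2\varsigma^2\cosh^2\tfrac\psi2\bigr)\dd\psi .
\]
With Heine's identity $\sum_j(2j+1)\LP_j(x)\LQ_j(y)=1/(y-x)$, they yield
\[
 2\sum_j\upsilon_j^2\chi_j
 =\frac{\sigma\varsigma}{2\pi}\int_0^\infty\!\!\int_0^\pi\frac{\dd\varphi\dd\psi}{\varsigma^2\cosh^2\frac\psi2+\sigma^2\sin^2\frac\varphi2}
 =\int_0^1\frac{\sigma\dd x}{\sqrt{\varsigma^2+\sigma^2(1-x^2)}}=\arctan\frac\sigma\varsigma,
\]
where $x=\tanh(\psi/2)$. Termwise integration is justified by $\sum_j\int|\mathsf h|\chi_j<\infty$ and $\upsilon_j^2\le2/\pi$.
\end{proof}

\subsection{Monotonicity}

\begin{lemma}\label{lem:mono}
Let $\mathsf m_j=j(j+1)/\omega_j$. The sequence $\mathsf m_jb_j$ is strictly decreasing for $j\ge1$.
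\end{lemma}

\begin{proof}
Put $k_j=\mathsf m_j\chi_j-\mathsf m_{j+1}\chi_{j+1}$. We must show that $\int\mathsf hk_j>0$. Note that
\[
 \frac{\mathsf m_j}{\mathsf m_{j+1}}=1-\frac2{(2j+1)^2(j+2)}\ge\frac{25}{27},\qquad\LQ_{j+1}\le e^{-\xi}\LQ_j,
\]
the second by \eqref{eq:Qint}. Therefore
\begin{equation}\label{eq:k}
 (1-1.08\zeta)\,\mathsf m_j\chi_j\le k_j\le\mathsf m_j\chi_j .
\end{equation}
Let $\xi_0=\pi/\sqrt2-\log4=0.8351\ldots$, the point at which $\bar u=1$. We measure all contributions in units of $\mathsf n_j=\frac12\mathsf m_j\mathrm B_j^2e^{-(2j-2)\xi_0}$.

\emph{The negative part of $\mathsf h$.} Put $\gamma=q-2\in[0,1]$. We have $\sin((q-1)\alpha)>0$ and $T-\mathsf c/u'\ge T/2$. So \eqref{eq:h} gives
\[
 -\mathsf h\le uu'|\Phi|^\gamma\bigl[(1-\tfrac12T^2)\cos\gamma\alpha-\tfrac32T\sin\gamma\alpha\bigr].
\]
For $\xi\le\xi_0$ we have $T^2\ge2$, and hence $\mathsf h\ge0$. For $\xi>\xi_0$ use
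\[
 1-\tfrac12T^2\le1-\frac1{\bar u},\qquad
 T\sin\gamma\alpha\ge\frac{\gamma T^2}{\sqrt{1+T^2}}\ge\frac{2\gamma}{\bar u+1},\qquad
 |\Phi|^\gamma\le1+\gamma\bar u .
\]
With $v=\bar u-1$ and $y=\gamma\bar u$, maximization over $y\ge0$ gives
\[
 \frac{(-\mathsf h)_+}{u'}\le(1+y)\Bigl(v-\frac{3y}{v+2}\Bigr)_+
 \le v+\frac{(v+3)^2(v-1)_+^2}{12(v+2)}\le v+\frac{v^3}8 .
\]
The last step is the inequality $\frac12v^4-v^3+2v^2+12v-9\ge0$ for $v\ge1$.

With $x=\xi-\xi_0$, we have $v\le0.901x+0.203x^2$ and $u'\le1.346+0.406x$. Multiply out and use $\int_0^\infty x^ne^{-3x}\dd x=n!/3^{n+1}$. This gives $\int u'v\,e^{-3x}\dd x<0.189$ and $\int u'v^3e^{-3x}\dd x<0.248$. For $\xi\ge\xi_0$, \eqref{eq:chi} and \eqref{eq:k} give $0\le k_j\le\mathsf n_je^{-3\xi}$. Since $e^{-3\xi_0}<0.0817$,
\begin{equation}\label{eq:negpart}
 \int_{\xi_0}^\infty\mathsf hk_j\ge-0.0817\,(0.189+0.031)\,\mathsf n_j>-0.018\,\mathsf n_j .
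\end{equation}

\emph{The interval $[0.2,0.6]$.} Here $T\ge t:=\mathsf c\log(8/\xi)>1.6$, so $T(T-\mathsf c)>1$. The angle $(q-1)\alpha+\arctan(T-\mathsf c)$ thus lies in $(\frac\pi2,\frac{3\pi}2)$. Consequently
\[
 |\Phi|^{q-1}\bigl[(T-\mathsf c)\sin((q-1)\alpha)-\cos((q-1)\alpha)\bigr]
\]
is positive and log-concave in $q\in[2,3]$. It is at most $\mathsf h$, because $u'\ge1$. Its values at $q=2$ and $q=3$ give
\[
 \mathsf h\ge\min\bigl\{\xi(t^2-\mathsf ct-1),\ \xi^2(3t^2-2\mathsf ct-1)\bigr\}.
\]
The first function is concave in $\xi$, and exceeds $0.60$, $0.49$, $0.40$ at $\xi=0.2$, $0.5$, $0.6$ respectively. The second is increasing and exceeds $0.50$ at $\xi=0.2$.

By \eqref{eq:chi} and \eqref{eq:k},
\[
 k_j\ge\mathsf n_j\,e^{-3\xi}(1-1.08\zeta)\frac{1-\zeta}{1-0.8\zeta} .
\]
The factor after $\mathsf n_j$ is log-concave in $\xi$. It exceeds $0.107$, $0.120$, $0.102$ at the same three points. Hence
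\begin{equation}\label{eq:pospart}
 \int_{0.2}^{0.6}\mathsf hk_j\ge(0.3\cdot0.49\cdot0.107+0.1\cdot0.40\cdot0.102)\,\mathsf n_j>0.0198\,\mathsf n_j .
\end{equation}

\emph{The set where $k_j<0$.} On this set, $e^{-\xi}\ge\LQ_{j+1}/\LQ_j>\sqrt{\mathsf m_j/\mathsf m_{j+1}}>0.96$. From \eqref{eq:Qint}, $\LQ_j-\LQ_{j+1}\ge e^{-(j+1)\xi}/(j+1)$ and $\LQ_j\le e^{-j\xi}\LQ_0$. Thus
\[
 \frac{0.96}{(j+1)\LQ_0}\le1-\frac{\LQ_{j+1}}{\LQ_j}\le\frac2{1.96\,(2j+1)^2(j+2)} .
\]
So $\log\coth(\xi/2)=\LQ_0>0.94(2j+1)^2>8j$, and $\xi<3e^{-8j}$. There $0\le\mathsf h\le4$ by Lemma~\ref{lem:bounds}, and $k_j\ge-0.08\,\mathsf n_je^{(2j-2)\xi_0}$. This set contributes at least $-e^{-8}\mathsf n_j>-0.0004\,\mathsf n_j$.

On the rest of $(0,\xi_0)$ we have $\mathsf hk_j\ge0$. Adding \eqref{eq:negpart} and \eqref{eq:pospart} proves the lemma.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
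For bounded $w$ symmetric about $\pi/2$, put $\cV w=w-\frac2g\int_0^\theta g'w$. By \eqref{eq:gshape} and symmetry, $\|\cV w\|_\infty\le3\|w\|_\infty$. The operator $\cT$ is also bounded in the supremum norm, because $\nabla l=O(\theta^{3/2})$ and $\nabla r=O(\theta^{-1/2})$ at $0$, and symmetrically at $\pi$. We claim that
\begin{equation}\label{eq:TV}
 \cT(w+\cV w)-\cV w=(\nabla\upsilon_j)^2/\omega_j\qquad\text{for }w=\upsilon_j^2 .
\end{equation}

Drop the index $j$, and put $W_l=l\upsilon'-l'\upsilon$ and $W_r=r\upsilon'-r'\upsilon$. Then $W_l'=-\omega l\upsilon$, $W_r'=-\omega r\upsilon$ and $W_l(0)=W_r(\pi)=0$. Differentiation verifies, in turn,
\[
 \omega g\,\cV w=-W_lW_r,\qquad
 \omega\int_0^\theta(w+\cV w)\frac lr=-\frac{\upsilon W_l}r,\qquad
 \omega\int_\theta^\pi(w+\cV w)\frac rl=\frac{\upsilon W_r}l .
\]
Put $x=\nabla l/l$ and $y=\nabla r/r$. Then $x-y=1/g$, $W_l=l(\nabla\upsilon-x\upsilon)$ and $W_r=r(\nabla\upsilon-y\upsilon)$. So $\omega$ times the left side of \eqref{eq:TV} equals
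\[
 g\upsilon\bigl[x^2(\nabla\upsilon-y\upsilon)-y^2(\nabla\upsilon-x\upsilon)\bigr]+(\nabla\upsilon-x\upsilon)(\nabla\upsilon-y\upsilon)=(\nabla\upsilon)^2 .
\]

Apply \eqref{eq:TV} termwise in Lemma~\ref{lem:expansion}, using $\cV g^q=\frac{q-1}{q+1}g^q$ and $\nabla\upsilon_0=0$. This gives the expansion with $c_j=\frac{q+1}2\mathsf m_jb_j$. These numbers are $O(j^{-2})$ and, by Lemma~\ref{lem:mono}, strictly decreasing. Hence they are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We have $\cI_q(a)=\int_0^\pi g^qR^{-(q-1)/2}(\Gamma_a/\Gamma_*)^q\dd\theta$, and $\log R$ is integrable in $\theta$. Apply Jensen's inequality for the probability measure $g^q\dd\theta/\cI_q^*$, and then Propositions~\ref{prop:green} and~\ref{prop:mult}:
\[
 \cI_q^*\log\frac{\cI_q(a)}{\cI_q^*}\ge\int_0^\pi\Bigl(q\cT g^q-\frac{q-1}2g^q\Bigr)\log R\dd\theta
 =-\sum_{j\ge1}c_j\int_0^\pi e_j^2\log R\dd\theta .
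\]
The $c_j$ are positive and decreasing. By summation by parts and Proposition~\ref{prop:eig}, each partial sum of the last series is at most
\[
 \sum_jc_j\Bigl(\frac{j(j+1)}{\nu_j(a)}-1\Bigr)_+\le C\dfc(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The range $3/2\le p\le2$ corresponds to $2\le q\le3$. Theorems~\ref{thm:red} and~\ref{thm:cont} give $\|D_J\|_q\ge\|\phi_*\|_q-CN^{-1/2}$ for $N\ge N_0$. Enlarging $C$ covers smaller $N$. Apply Lemma~\ref{lem:gain}.
\end{proof}

\section{The deformed recurrences}\label{app:deform}

We use three facts about $J_N^\star$ from \cite[Appendix~B]{II}. First, it is invariant under reversal of the indices. Second, for $0\le n<N$ its leading polynomials are $P_n=C_n/(2^n\mathsf A_n)$, where
\[
 \mathsf A_n=\prod_{i=1}^n\frac{\sin\theta_i}{\sin ih},\qquad
 C_n(\cos\varphi)=\sum_{a+b=n}\mathsf A_a\mathsf A_b\cos((a-b)\varphi).
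\]
Third, its unit eigenvector at $\cos((k+\frac12)h)$ has entries $\sqrt{\sin(h/2)\sin\theta_i}\,\pi_{N,k}(\cos\theta_i)$. For fixed $k$, the polynomials $\pi_{N,k}$ converge uniformly on $[-1,1]$ to $\sqrt{2k+1}\,\LP_k$.

The eigenvector at the opposite eigenvalue has the additional factor $(-1)^{i-1}$. The orthonormal polynomials of $J_N^\star$ are $\psi_n=\sqrt{\sin\theta_n/\sin\theta_1}\,C_{n-1}$, for $1\le n\le N$. Constants in this appendix may depend on $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:deform}]
\emph{The reference.} Put $s_a=\sin\theta_{a+1}$. Then
\[
 \mathsf A_a^2s_a=\sin\frac h2\prod_{i=1}^a\Bigl(1-\frac{\sin^2(h/2)}{\sin^2ih}\Bigr).
\]
Hence $N\mathsf A_a^2s_a\asymp1$ for $0\le a<N$. By Wallis's product, $N\mathsf A_a^2s_a\to1$ when both $a$ and $N-a$ tend to infinity.

Since $Ns_a\asymp\min(a+1,N-a)$, summation gives $c\le C_n(1)\le C\log\frac{2N}{N-n}$. When $nh\to\theta\in(0,\pi)$, Riemann sums and the Mehler--Dirichlet formula give
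\[
 C_n(1)\to\frac1\pi\int_0^\theta\frac{\dd\varphi}{\sqrt{\sin\varphi\,\sin(\theta-\varphi)}}=\LP_{-1/2}(\cos\theta).
\]
By \eqref{eq:kernel}, the Green diagonal of $J_N^\star$ is $d_n^\star=C_{n-1}(1)C_{N-n}(1)/(\mathsf A_{n-1}\mathsf A_{N-n})$. Thus
\begin{equation}\label{eq:dstar}
 \frac{d_n^\star}N\to\frac2\pi g(\theta),\qquad\frac{d_n^\star}N\le C\sin\theta_n\log\frac2{\sin\theta_n} .
\end{equation}

\emph{The new polynomials.} The new weights are symmetric, so $J_N^\tau$ has zero diagonal. The weight of a Jacobi matrix at its last index is proportional to the reciprocal of the first weight times $P_N'^2$, evaluated at the eigenvalue. Hence the reversal of $J_N^\tau$ is $J_N^{-\tau}$.

Let $\mathbf u_i\in\mathbb R^{2K+2}$ collect the $i$-th entries of the affected eigenvectors, so $|\mathbf u_i|\le C\sqrt{\sin\theta_i/N}$. Let $\mathbf C=\operatorname{diag}(\mathsf C,\mathsf C)$ and $\mathbf F_n=\sum_{i<n}\mathbf u_i\mathbf u_i^T\preceq I$. For the new weights, before renormalization, the Gram matrix of the $\psi_i$ has entries $\delta_{ii'}+\mathbf u_i^T\mathbf C\mathbf u_{i'}$. Direct substitution shows that
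\begin{equation}\label{eq:uvarov}
 \psi_n-\sum_{i<n}\kappa_{ni}\psi_i,\qquad
 \kappa_{ni}=\mathbf u_i^T\mathbf C(I+\mathbf F_n\mathbf C)^{-1}\mathbf u_n,
\end{equation}
is orthogonal to $\psi_1,\dots,\psi_{n-1}$. It is therefore a positive multiple of the leading polynomial $P_{n-1}^\tau$ of $J_N^\tau$. For small $\tau$ we have $|\kappa_{ni}|\le C|\tau|\sqrt{\sin\theta_i\sin\theta_n}/N$. By parity, $\kappa_{ni}=0$ when $n-i$ is odd.

\emph{Endpoint domination.} By \eqref{eq:uvarov}, $P_{n-1}^\tau$ is a positive multiple of $C_{n-1}-\sum_{i<n}\kappa_{ni}'C_{i-1}$, where $|\kappa_{ni}'|\le C|\tau|\sin\theta_i/N$. Consider a frequency $a-b$ with $|a-b|\le n-1$ and the parity of $n-1$; no other frequency occurs. Its Fourier coefficient in $C_{n-1}(\cos\varphi)$ is at least $c/N$.

For $a+b=i-1$ we have $\sin\theta_i\le s_a+2s_b$, so
\[
 \mathsf A_a\mathsf A_b\sin\theta_i\le\frac CN\bigl(s_a^{-1/2}+s_b^{-1/2}\bigr).
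\]
The sum of this expression over pairs with $a-b$ fixed is bounded. The correction thus changes each Fourier coefficient by at most $C|\tau|/N$. For $|\tau|\le\tau_0$, with $\tau_0$ independent of $N$, all coefficients remain nonnegative. Hence $|P_{n-1}^\tau|\le P_{n-1}^\tau(1)$ on $[-1,1]$. The trailing polynomials of $J_N^\tau$ are leading polynomials of $J_N^{-\tau}$, so they satisfy the same bound.

\emph{The limit.} By \eqref{eq:kernel}, the new Green diagonal is $d_n^\star L_n^\tau L_{N+1-n}^{-\tau}$, where
\[
 L_n^\tau=1-\sum_{i<n}\kappa_{ni}\frac{\psi_i(1)}{\psi_n(1)} .
\]
The bounds on $C_n(1)$ give $|L_n^\tau-1|\le C|\tau|$. Let $nh\to\theta\in(0,\pi)$. Riemann sums with alternating signs tend to zero, so $\mathbf F_n\to\operatorname{diag}(F,F)$ and
\begin{equation}\label{eq:Llim}
 L_n^\tau\to1-\frac1{l(\theta)}\,\upsilon^TM\int_0^\theta l\upsilon=1+Y-\frac{l'}lX .
\end{equation}
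Here we used $\omega_k\int_0^\theta l\upsilon_k=l'\upsilon_k-l\upsilon_k'$.

Now replace $(\theta,\tau)$ by $(\pi-\theta,-\tau)$. Up to conjugation by $\operatorname{diag}((-1)^k)$, $F$ becomes $I-F$ and $\mathsf C$ becomes $-\mathsf C(I+\mathsf C)^{-1}$, so $M$ becomes $-M$. Thus $X$ changes sign, $Y$ is unchanged, and $l'/l$ becomes $-r'/r$. This gives \eqref{eq:gtau}. The bound in \eqref{eq:dstar} controls the two ends, so the convergence is uniform.
\end{proof}

\section{The second variation}\label{app:kdv}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
By the middle expression in \eqref{eq:Llim}, $\tilde g_\tau/g$ is analytic in $\tau$ near zero, with bounds uniform in $\theta$. We have $M=\tau E+\tau^2\mathsf N+O(\tau^3)$ with $\mathsf N=\frac12E^2-EFE$. Hence
\[
 X=\tau\rho+\tau^2X_2+O(\tau^3),\qquad Y=\tfrac12\tau\rho'+\tau^2Y_2+O(\tau^3),
\]
where $X_2=\upsilon^T\mathsf N\Omega^{-1}\upsilon$ and $Y_2=\upsilon^T\mathsf N\Omega^{-1}\upsilon'$. Note that $\mathsf B=2X_2+\rho\rho'$.

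Put $W_{jk}=\upsilon_j\upsilon_k'-\upsilon_j'\upsilon_k=(\omega_j-\omega_k)F_{jk}$. Differentiating $X_2$ and symmetrizing in $j,k$ gives
\begin{equation}\label{eq:Y2}
 2Y_2-X_2'=\rho\sum_k\eta_k\upsilon_k^2-\frac12\sum_{j,k}\frac{\eta_j\eta_k}{\omega_j\omega_k}W_{jk}^2
 =-\tfrac12\rho\rho''+V\rho^2+\tfrac14\rho'^2 .
\end{equation}
The last step uses $\sum_k\eta_k\upsilon_k'^2/\omega_k=\frac12\rho''-V\rho+\sum_k\eta_k\upsilon_k^2$. Insert \eqref{eq:Y2} and $l'r'=\frac12g''-Vg$ into \eqref{eq:gtau}:
\[
 \tilde g_\tau=g+\tau(g\rho'-g'\rho)+\tfrac12\tau^2\bigl[g(\mathsf B'-2\rho\rho'')-g'\mathsf B+g''\rho^2\bigr]+O(\tau^3g).
\]

The first-order term is odd about $\pi/2$. The second derivative of $\int\tilde g_\tau^q$ at $\tau=0$ is
\[
 q\int_0^\pi\Bigl\{(q-1)g^{q-2}(g\rho'-g'\rho)^2+g^{q-1}\bigl[g(\mathsf B'-2\rho\rho'')-g'\mathsf B+g''\rho^2\bigr]\Bigr\}\dd\theta .
\]
Integrate by parts to remove $\mathsf B'$, $\rho''$ and $g''$. The boundary terms vanish, since $\rho$ and $\mathsf B$ are $O(\sin\theta)$ and $\rho'$ is bounded. The result is $q(q+1)\cQ_q$.

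By \eqref{eq:gshape}, $g$ has a unique and nondegenerate maximum at $\pi/2$, where $g'=\rho'=0$. The implicit function theorem shows that $\max\tilde g_\tau$ has first derivative zero at $\tau=0$. Its second derivative is the value at $\pi/2$ of
\[
 g(\mathsf B'-2\rho\rho'')+g''\rho^2-\frac{(g\rho''-g''\rho)^2}{g''},
\]
which is $\cQ_\infty$.
\end{proof}

For $\operatorname{Re}s\ge0$ let
\[
 G_s(\theta,\theta')=\sum_k\frac{\upsilon_k(\theta)\upsilon_k(\theta')}{\omega_k+s},\qquad g_s(\theta)=G_s(\theta,\theta).
\]
Then $G_s=l_s(\min)r_s(\max)$, where $l_s,r_s$ solve $y''=(V+s)y$, have no logarithmic term at $0$ and $\pi$ respectively, and satisfy $l_s'r_s-l_sr_s'=1$. In particular $g_0=g$. Write $\sigma=\sin\theta$.

\begin{lemma}[Resolvent expansion]\label{lem:wkb}
For $|s|\ge1$, $|\arg s|\le\pi/4$ and $n=0,1,2$,
\[
 \partial_\theta^n\Bigl[2\sqrt s\,g_s-1+\frac V{2s}-\frac{3V^2-V''}{8s^2}\Bigr]=O(|s|^{-3}\sigma^{-6-n}).
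\]
If $|s|\sigma^2$ is bounded, then $\partial_\theta^ng_s=O(|s|^{-1/2}\sigma^{-n})$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $|G_s|\le C|s|^{-1/2}$. Rescale $I=[\theta-\sigma/2,\theta+\sigma/2]$ to $[-\frac12,\frac12]$, with variable $x$. The equation becomes $y''=(\lambda^2+W)y$, where $\lambda=\sigma\sqrt s$ and $W$ is bounded in every $C^k$, uniformly in $\theta$.

For bounded $\lambda$, the function $g_s$ solves the linear equation $y'''=4(\lambda^2+W)y'+2W'y$, whose coefficients are bounded. Its derivatives are then bounded by its supremum on $I$. This proves both claims in that case.

For large $|\lambda|$ use the Liouville--Green expansion \cite[Chapter~10]{Olver}. It gives solutions $y_\pm$ such that $e^{\mp\lambda x}y_\pm$ and their derivatives have uniform expansions in $1/\lambda$ to any prescribed order, with $e^{\mp\lambda x}y_\pm=1+O(1/\lambda)$. Let $w$ be their Wronskian in the variable $\theta$. On $I\times I$, the difference $G_s-y_+(\min)y_-(\max)/w$ is a bilinear form in $y_\pm$, and it is $O(|s|^{-1/2})$. Evaluation at the four corners shows that its coefficients are $O(|s|^{-1/2}e^{-\operatorname{Re}\lambda})$.

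So at the center of $I$, $g_s$ and its first two derivatives agree with those of $y=y_+y_-/w$, up to terms exponentially small in $|\lambda|$. In the variable $\theta$ we have $2yy''-y'^2+1=4(V+s)y^2$. This identity determines the expansion of $y$ recursively and gives the stated coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\emph{Summable directions.} We have $|\upsilon_k|\le1$ and $|F_{jk}|\le1$. The differential equation then gives $|\upsilon_k'|\le C(k+1)/\sigma$. By \eqref{eq:rhoB}, $|\rho'|\le C\|\eta\|_1/\sigma$ and $|\mathsf B|\le C\|\eta\|_1^2/\sigma$. By \eqref{eq:Y2}, the series for $\rho''$ and $\mathsf B'$ also converge locally uniformly when $\eta\in\ell^1$. Thus, for $q\ge5$, the formulas for $\cQ_q$ define a continuous quadratic form on $\ell^1$. It suffices to find $\eta\in\ell^1$ with $\cQ_q(\eta)<0$, and then truncate it.

\emph{The direction.} Let $\eta_k=-s/(\omega_k+s)$ with $s$ large and real. Then $\rho=g_s-g$. For two kernels put
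\[
 [\mathsf k,\mathsf k'](\theta)=\Bigl(\int_\theta^\pi-\int_0^\theta\Bigr)\mathsf k(\theta,\theta')\mathsf k'(\theta,\theta')\dd\theta' .
\]
Formula \eqref{eq:rhoB} says that $\mathsf B-\rho\rho'=[-sG_s,\,G_s-G_0]$. The Wronskian identities give
\[
 [G_s,G_{s'}]=\frac{g_sg_{s'}'-g_s'g_{s'}}{s-s'} .
\]
Let $s'=0$ and $s'\to s$, and write a dot for $\partial_s$. We obtain
\[
 \mathsf B=\mathsf B_s+gg'-2gg_s',\qquad\mathsf B_s=g_sg_s'+s(g_s\dot g_s'-\dot g_sg_s').
\]
The terms other than $\mathsf B_s$ cancel against the term $-g$ in $\rho$:
\[
 \cQ_q=\int_0^\pi g^{q-1}(gg_s'^2-g'\mathsf B_s)\dd\theta,\qquad
 \cQ_\infty=\Bigl(g\mathsf B_s'-\frac{g^2g_s''^2}{g''}\Bigr)\Big|_{\pi/2}.
\]

Cauchy's estimate allows us to apply $s\partial_s$ in Lemma~\ref{lem:wkb}. For $s\sigma^2\ge1$ this gives
\begin{equation}\label{eq:outer}
 16s^3g_s'^2=V'^2+O(s^{-1}\sigma^{-8}),\qquad16s^3\mathsf B_s=\mathsf v+O(s^{-1}\sigma^{-7}),
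\end{equation}
where
\[
 V'=\frac{\cot\theta}{2\sigma^2},\qquad
 \mathsf v=\tfrac12V'''-2VV'=\frac{\cot\theta}{\sigma^2}\Bigl(\frac{13}{4\sigma^2}-1\Bigr).
\]
For $s\sigma^2\le1$ it gives $g_s'^2=O(s^{-1}\sigma^{-2})$ and $\mathsf B_s=O(s^{-1}\sigma^{-1})$.

\emph{Finite $q$.} On $(0,\pi/2)$, \eqref{eq:gshape} gives $gV'^2\le\frac12g'\sigma^{-4}\cot\theta$. Therefore
\begin{equation}\label{eq:sign}
 gV'^2-g'\mathsf v\le-\frac74\,\frac{g'\cot\theta}{\sigma^4}\le-\frac78\,\frac{g\cot^2\theta}{\sigma^4} .
\end{equation}
The outer bound holds on $(\pi/2,\pi)$ by symmetry.

The remainders in \eqref{eq:outer} and the region $s\sigma^2\le1$ contribute to $16s^3\cQ_q$ at most
\[
 Cs^{-1}\int_{s\sigma^2\ge1}\sigma^{q-8}\log^q\frac2\sigma\dd\theta
 +Cs^2\int_{s\sigma^2\le1}\sigma^{q-2}\log^q\frac2\sigma\dd\theta .
\]
For $q>5$ this tends to zero, while by \eqref{eq:sign} the main term tends to a negative limit. For $q=5$ it is $O(\log^5s)$, while the main term is at most
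\[
 -\frac78\int_{s\sigma^2\ge1}\frac{g^5\cot^2\theta}{\sigma^4}\dd\theta\le-c\log^6s .
\]
In both cases $\cQ_q<0$ for large $s$.

\emph{The case $q=\infty$.} At $\pi/2$ we have $\mathsf v'=-\frac94$ and $V''=-\frac12$. By Lemma~\ref{lem:wkb} and \eqref{eq:gshape},
\[
 16s^3\cQ_\infty\to g\Bigl(\mathsf v'+\frac{gV''^2}{|g''|}\Bigr)\Big|_{\pi/2}\le g(\tfrac\pi2)\Bigl(-\frac94+\frac12\Bigr)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $1\le p\le5/4$ we have $q\ge5$, and Theorem~\ref{thm:neg} gives a finite $\eta$ with $\cQ_q(\eta)<0$. For the vector chosen at $q=5$, the map $q\mapsto\cQ_q(\eta)$ is continuous. So it remains negative slightly below $q=5$, which defines $p_0>5/4$.

By Proposition~\ref{prop:second}, $\|\tilde g_\tau\|_q<\|g\|_q$ for some $\tau\in(0,\tau_0]$. Put $\cR_N=\cR_{J_N^\tau}$. By Theorem~\ref{thm:deform} and Lemma~\ref{lem:gain},
\[
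 \frac{A_{N,p}(\cR_N)}{A_{N,p}(\cR_N^\star)}=\frac{\|D_{J_N^\tau}\|_q}{\|D_{J_N^\star}\|_q}\longrightarrow\frac{\|\tilde g_\tau\|_q}{\|g\|_q}<1 .
\]
The middle quotient does not depend on $\mu$ or $L$.
\end{proof}

\end{document}
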